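\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A short proof of the exponential tail bound for the}

{\bf recursive Wolverton--Wagner density estimator.}

\vspace{5mm}

{\bf Abstract.}
\end{center}

Formica, Ostrovsky and Sirota proved that the normalized deviation of the Wolverton--Wagner estimator has tail at most $2\exp(-Cu^{(2\beta+d)/(\beta+d)})$, uniformly in the sample size. We derive their theorem, with an explicit constant, from one numerical inequality and Markov's inequality. No concentration theorem is used, and the deviation level is never compared with the sample size.

The same computation gives a bound in Lebesgue--Riesz norms. With one more parameter it gains a factor $\ln u$ in the exponent, and this order is exact.

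\section{The problem. Notation and assumptions. Earlier results.}

Let $\xi_1,\xi_2,\ldots$ be independent random vectors in $\R^d$ with a common unknown density $f$. Given a kernel $K$ and bandwidths $h_k>0$, the estimator of Wolverton and Wagner \cite{WW} is
$$
f_n(x)=\frac1n\sum_{k=1}^n\frac1{h_k^d}\,K\left(\frac{x-\xi_k}{h_k}\right).
$$
It is recursive: $f_n$ is determined by $f_{n-1}$ and $\xi_n$. For a density of smoothness $\beta>0$, put
$$
p=\frac{2\beta+d}{\beta}>2,\qquad q=\frac{2\beta+d}{\beta+d}\in(1,2),\qquad B_n=n^{1/p}.
$$
The exponents $p$ and $q$ are conjugate, so $p(q-1)=q$. Define
$$
\Theta_n(x)=B_n\big(f_n(x)-\E f_n(x)\big),\qquad
Q_n(u)=\sup_{x\in\R^d}\PP\big(|\Theta_n(x)|>u\big).
$$

{\bf The purpose of this note is a direct proof of the bound}
$$
\sup_n Q_n(u)\le 2\exp(-Cu^q),\qquad u\ge1,
$$
which is the main result, Theorem 2.1, of Formica, Ostrovsky and Sirota \cite{FOS}.

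Their proof estimates $\E e^{\lambda\Theta_n}$ by two different arguments, according as $|\lambda|$ is below or above a multiple of $B_n$. It then applies the theory of Grand Lebesgue Spaces, computes the Young--Fenchel transform of the resulting piecewise function, and maximizes over $n$. For the Parzen--Rosenblatt analogue they refer to \cite{O}. Their later paper \cite{FOS2} treats the uniform norm by Rosenthal's inequality, with other bandwidths and a more slowly decreasing tail bound. See \cite{CM} for the quadratic risk of $f_n$, and \cite{MPT} for large and moderate deviations as $n\to\infty$.

We use the classical exponential moment method of Bernstein and Chernoff. The estimate $e^y\le1+y+y^2$ for small $y$ is standard and also appears in \cite{FOS}. The idea of making such an estimate valid on the whole line by a compensating exponential factor comes from the theory of self-normalized martingales \cite{BT,De}. The closest example known to us is $\exp(y-(y^+)^s)\le1+y+(y^-)^s$, $1<s<2$, in Fan, Grama and Liu \cite[proof of Lemma 5.1]{FGL}. Here we compensate by the power $p>2$, which is chosen so that $n$ cancels.

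\begin{center}{\sc Assumptions.}\end{center}

{\it The density} belongs to the H\"older class $\Sigma(\beta,L)$. We need only the condition on its highest derivatives. If $\beta$ is not an integer, the derivatives of order $\lfloor\beta\rfloor$ are H\"older continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. If $\beta$ is an integer, the derivatives of order $\beta$ are continuous and bounded by $L$.

It is well known (cf. \cite[Theorem 1.1]{T}) that then
\begin{equation}\label{F}
\sup_x f(x)\le F=F(d,\beta,L)<\infty .
\end{equation}
For completeness, let $T_x$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\beta\rceil-1$. Taylor's formula gives
\begin{equation}\label{taylor}
|f(x+z)-T_x(z)|\le C_1(d,\beta,L)\,|z|^\beta .
\end{equation}
Since $f$ is a density, the polynomials $T_x$ are uniformly bounded in $L_1$ of the unit ball. All norms on a finite-dimensional space are equivalent, so the values $T_x(0)=f(x)$ are uniformly bounded too.

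{\it The kernel} is even, continuous, bounded and integrable, with $\int K=1$. In particular $\|K\|_2<\infty$. Boundedness is not listed separately in \cite{FOS}, but the proof there uses it, and the theorem is false without it (Section 4, A).

{\it The bandwidths} have the optimal order, as in \cite{FOS}: for some $c_1,c_2>0$,
\begin{equation}\label{h}
c_1k^{-1/(2\beta+d)}\le h_k\le c_2k^{-1/(2\beta+d)},\qquad k\ge1 .
\end{equation}

Finally, set
$$
A=c_1^{-d},\qquad D=\max\big\{1,\ (A\|K\|_\infty)^p,\ AF\|K\|_2^2\big\}.
$$
Once the kernel and the bandwidths are fixed, $D$ depends only on $d,\beta,L$.

\section{Main result.}

{\bf Theorem 2.1.} {\it Under the assumptions of Section 1,}
\begin{equation}\label{main}
\sup_n Q_n(u)\le2\exp\left(-\frac1{8D}\,u^{\frac{2\beta+d}{\beta+d}}\right),\qquad u\ge1 .
\end{equation}

{\bf Proof.} For every real $y$,
\begin{equation}\label{key}
e^y\le(1+y+y^2)\,e^{|y|^p}.
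\end{equation}
Indeed, if $|y|\le1$, then $e^y\le1+y+y^2$ by the power series. Otherwise $y+y^2\ge0$ and $y\le|y|^p$.

Fix $n$ and $x$, and write
$$
\Theta_n(x)=\sum_{k=1}^n(Y_k-\E Y_k),\qquad
Y_k=\frac{B_n}{nh_k^d}\,K\left(\frac{x-\xi_k}{h_k}\right).
$$
By (\ref{h}), $h_k^{-d}\le An^{d/(2\beta+d)}=An/B_n^2$ for $k\le n$. Since $B_n^p=n$ and $f\le F$,
\begin{equation}\label{two}
|Y_k|^p\le\left(\frac{A\|K\|_\infty}{B_n}\right)^p\le\frac Dn,\qquad
\E Y_k^2\le\frac{B_n^2}{n^2h_k^d}\,F\|K\|_2^2\le\frac Dn .
\end{equation}
Take $y=\lambda Y_k$ in (\ref{key}), with any real $\lambda$. The factor $1+y+y^2$ is positive, so (\ref{two}) and $1+s\le e^s$ give
$$
\E e^{\lambda Y_k}\le\Big(1+\lambda\E Y_k+\frac{D\lambda^2}n\Big)e^{D|\lambda|^p/n}
\le\exp\Big(\lambda\E Y_k+\frac Dn\big(\lambda^2+|\lambda|^p\big)\Big).
$$
Multiplying over $k$ and using independence, we get
\begin{equation}\label{mgf}
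\E e^{\lambda\Theta_n(x)}\le\exp\big(D(\lambda^2+|\lambda|^p)\big).
\end{equation}
Now let $\lambda=\varepsilon u^{q-1}$ with $\varepsilon=1/(4D)$. Since $\varepsilon\le1\le u$ and $q<2<p$, both $\lambda^2=\varepsilon^2u^{2q-2}$ and $\lambda^p=\varepsilon^pu^q$ are at most $\varepsilon^2u^q$. Markov's inequality for $e^{\pm\lambda\Theta_n(x)}$ yields
$$
\PP\big(|\Theta_n(x)|>u\big)\le2\exp\big(-\varepsilon u^q+2D\varepsilon^2u^q\big)
=2\exp\big(-u^q/(8D)\big).\qquad\Box
$$

The rest of the note contains comments and complements. None of it is needed for Theorem 2.1.

{\bf Remark 2.1.} Another natural route to a bound of the form (\ref{main}) starts from Bernstein's inequality, which gives $Q_n(u)\le2\exp(-cu^2/(1+u/B_n))$. For fixed $n$ this exponent grows only linearly in $u$. One therefore adds the deterministic bound $|\Theta_n|\le Cn^{1/q}$ and compares $u$ with $B_n$ and with $Cn^{1/q}$. The proof above is about as long as the proof of Bernstein's inequality alone, and needs neither further step, because $n$ has already disappeared in (\ref{mgf}). Its only case distinction is the verification of (\ref{key}).

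{\bf Remark 2.2.} The bandwidths entered only through $h_k^{-d}\le An/B_n^2$. Replacing every $h_k$ by $h_n$ thus proves (\ref{main}) for the Parzen--Rosenblatt estimator, with the same constant.

To pass from $\E f_n$ to $f$ one needs the usual orthogonality conditions
\begin{equation}\label{orth}
\int|z|^\beta|K(z)|\,dz<\infty,\qquad \int z^mK(z)\,dz=0\quad(1\le|m|<\beta),
\end{equation}
where $m$ is a multi-index. They give $\int K(z)T_x(-h_kz)\,dz=f(x)$. By (\ref{taylor}), (\ref{h}) and $\sum_{k\le n}k^{-1/p}\le qn/B_n$,
\begin{equation}\label{bias}
B_n|\E f_n(x)-f(x)|\le C_1\int|z|^\beta|K(z)|\,dz\cdot\frac{B_n}n\sum_{k=1}^nh_k^\beta\le C_2,
\end{equation}
with $C_2$ independent of $n$ and $x$. Together with (\ref{main}) this gives a confidence interval.

{\bf Corollary 2.1.} {\it Assume also (\ref{orth}). For every $n$, $x$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,}
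$$
|f_n(x)-f(x)|\le B_n^{-1}\Big[C_2+\big(8D\ln(2/\alpha)\big)^{1/q}\Big].
$$

We next determine how far (\ref{main}) can be improved. The logarithm below has the same origin as the one in Bennett's inequality \cite{B}.

{\bf Proposition 2.1.} {\it Under the assumptions of Section 1,
\begin{equation}\label{log}
\sup_nQ_n(u)\le2\exp\left(-\frac{u^q}{16D}\Big[1+\Big(1-\frac q2\Big)\ln u\Big]\right),\qquad u\ge1 .
\end{equation}
Conversely, $\sup_nQ_n(u)\ge\exp(-Cu^q\ln u)$ for all large $u$, where $C$ depends on $f$, $K$ and the bandwidths.}

{\bf Proof.} Moving the threshold in (\ref{key}) from $1$ to $t\ge1$ gives
$$
e^y\le(1+y+e^ty^2)\exp\big(t^{1-p}|y|^p\big),\qquad y\in\R .
$$
For $|y|\le t$ this follows from Taylor's formula. For $|y|>t$ the first factor is at least $1$ and $y\le t^{1-p}|y|^p$. As in the proof of (\ref{mgf}), we obtain
$$
\E e^{\lambda\Theta_n(x)}\le\exp\big(D(e^t\lambda^2+t^{1-p}|\lambda|^p)\big).
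$$
Choose $t=1+(1-q/2)\ln u$, $\varepsilon=1/(8D)$ and $\lambda=\varepsilon tu^{q-1}$. Then $te^t\le e^{2t-1}=eu^{2-q}$, so
$$
e^t\lambda^2+t^{1-p}\lambda^p\le(e\varepsilon^2+\varepsilon^p)\,tu^q\le4\varepsilon^2tu^q .
$$
Markov's inequality gives the bound $2\exp(-(\varepsilon-4D\varepsilon^2)tu^q)$, which is (\ref{log}).

For the converse, choose a ball $U$ on which $K\ge\kappa>0$, and a point $x_0$ with $f(x_0)>0$. There is $k_0$ such that $f\ge f(x_0)/2$ on $x_0-h_kU$ for all $k\ge k_0$. Consider the event that $\xi_k\in x_0-h_kU$ for all $k_0\le k\le n$. Since $h_k^d\ge1/(An)$, its probability is at least $(c/n)^n$ for some $c\in(0,1]$. On this event,
$$
\frac n{B_n}\,\Theta_n(x_0)\ge\kappa\sum_{k=k_0}^nh_k^{-d}-\|K\|_\infty\sum_{k<k_0}h_k^{-d}-nF\|K\|_1 .
$$
By (\ref{h}), the first sum has order $n^{1+d/(2\beta+d)}=n^2/B_n^2$, while the other terms are $O(n)$. Hence $\Theta_n(x_0)\ge c'n^{1/q}$ on this event, for some $c'>0$ and all large $n$. Take $n=\lfloor(u/c')^q\rfloor+1$. $\Box$

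{\bf Remark 2.3.} Thus the power $q$ cannot be increased. For $f_n$, the non-improvability stated in \cite[Remark 2.2]{FOS} should be read in this sense: by (\ref{log}) and (\ref{bias}), a lower bound $2\exp(-Cu^q)$ fails for large $u$.

\section{The error in Lebesgue--Riesz norms.}

Let $\mu$ be a Borel probability measure on $\R^d$, let $1\le r<\infty$, and write $\|g\|_{r,\mu}=(\int|g|^r\,d\mu)^{1/r}$. In \cite[Section 3]{FOS} this norm of the error is studied through mixed Lebesgue--Riesz spaces. Jensen's inequality gives a bound of the same form. In our version the shift depends on $r$, while the constant in the exponent does not.

{\bf Theorem 3.1.} {\it Assume also (\ref{orth}), and put $v_r=(8D(r+1))^{1/q}$. Then for $u\ge C_2+v_r$,}
$$
\sup_n\PP\big(B_n\|f_n-f\|_{r,\mu}>u\big)\le\exp\left(-\frac{(u-C_2-v_r)^q}{8D}\right).
$$

{\bf Proof.} The function $s\mapsto\exp(s^{1/r})$ is convex on $[r^r,\infty)$, since its second derivative has the sign of $s^{1/r}-(r-1)$. For $\lambda>0$, apply Jensen's inequality to $(r+\lambda|\Theta_n|)^r$:
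$$
e^{\lambda\|\Theta_n\|_{r,\mu}}\le\exp\big\|\,r+\lambda|\Theta_n|\,\big\|_{r,\mu}
\le e^r\int e^{\lambda|\Theta_n(x)|}\,\mu(dx).
$$
By Fubini's theorem and (\ref{mgf}), the right side has expectation at most $2e^r\exp(D(\lambda^2+\lambda^p))$. The last step of the proof of Theorem 2.1 now gives
$$
\PP\big(\|\Theta_n\|_{r,\mu}>v\big)\le2e^r\exp\Big(-\frac{v^q}{8D}\Big)\le\exp\Big(-\frac{v^q-v_r^q}{8D}\Big),\qquad v\ge v_r .
$$
It remains to note that $v^q-v_r^q\ge(v-v_r)^q$, to put $v=u-C_2$, and to use (\ref{bias}). $\Box$

\section{Concluding remarks.}

{\bf A.} Boundedness of the kernel cannot be omitted from Theorem 2.1. Fix a unit vector $w$. Let $K_0\ge0$ be even and continuous, and let it vanish outside the balls of radius $2e^{-j}$ centered at $\pm jw$, $j\ge2$. Let it be at most $j$ on these balls, and equal to $j$ on the concentric balls of radius $e^{-j}$. All moments of $K_0$ and $K_0^2$ are finite. Adding a suitable even, continuous, compactly supported function, we obtain a kernel $K\in L_1\cap L_2$ that satisfies (\ref{orth}) and every assumption of Section 1 except boundedness.

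Let $f(x_0)>0$ and let $j$ be large. The event $|\xi_1-x_0|\le h_1e^{-j}$ has probability at least $ce^{-dj}$, and on it
$$
\Theta_1(x_0+h_1jw)\ge jh_1^{-d}-F\|K\|_1 .
$$
Since $q>1$, no bound $Q_1(u)\le2\exp(-Cu^q)$ with $C>0$ can hold.

{\bf B.} The proof of Theorem 2.1 uses only independence and the two bounds (\ref{two}). It therefore applies to every bounded density and every measurable kernel in $L_2\cap L_\infty$. The observations may even have different densities, provided these have a common bound $F$.

\end{document}
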